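# One-sided inference for density ridges without smoothness bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing confidence sets for density ridges either target the ridge of a smoothed density or control the bias by assuming more than two derivatives. We construct upper confidence bounds for the distance to the unsmoothed ridge that hold at every sample size and require no bound on any derivative. Their rates are computed at regular ridge points, where the density is locally $C^4$ and the ridge is nondegenerate. Their validity does not need regularity. First, if the density has no critical point in a window and its Hessian obeys a sign condition there, the bounds shrink at a polynomial rate in every dimension $d$. In the plane the rate is $(\log n/n)^{1/8}$, and this is optimal. Second, the solution set of the planar ridge equation, which also contains valleys, admits bounds valid for every $C^2$ density. Their optimal rate is $(\sqrt{\log n}/n)^{2/17}$. Third, away from critical points, a bound valid for all smooth densities cannot shrink if its target is the ridge itself, or the solution set with $d\ge3$.

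*Key words and phrases.* Ridge, smoothing bias, one-sided inference, shape constraint, minimax rate.

## 1. Introduction

Ridges are curves along which a density is locally high. They are used to describe filaments in point clouds. The usual estimate of the ridge of $p$ is the ridge of a kernel estimator $\hat p_h$. Chen, Genovese and Wasserman (2015) developed bootstrap inference for the ridge of $p_h=\mathbb E\hat p_h$, choosing this target in part because the smoothing bias cannot be removed. This leaves a basic question: what does a ridge of $p_h$ tell us about $p$?

The ridge depends on the Hessian, and the data cannot bound the Hessian at a point unless its smoothness is restricted in advance. For univariate modes there is a way around this obstacle. If a local average of $p'$ is positive, then $p'$ is positive somewhere nearby. That argument fails for ridges, because the ridge equation is nonlinear and does not commute with averaging.

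We show that ridges can nevertheless be certified. Let $R(p)$ be the ridge. Let $E(p)\supset R(p)$ be the solution set of the ridge equation, on which the gradient is zero or an eigenvector of the Hessian. We use one qualitative assumption, the *sign condition* (S): the gradient does not vanish, and some nonpositive constant separates the second derivatives along contours from the one along the gradient. A ridge point is *regular* if the function is $C^4$ near it and the ridge is nondegenerate there. Our results are as follows.

*Result 1: The bias is controlled by the smoothed density (Theorem 4).* Let $p$ be a $C^2$ density, let $h$ be small, and let $z$ be a regular ridge point of $p_h$. If $d=2$, then
$$\operatorname{dist}(z,E(p))\le C\sqrt h .$$
Under (S), and away from critical points of $p_h$, the same bound holds for $R(p)$ in every dimension. The constant $C$ and the range of $h$ depend only on $d$ and the regularity constants of $p_h$.

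*Result 2: Inference for the true ridge (Theorem 5).* There is a statistic $\hat\rho$ such that, for every $n$ and every $p$ satisfying (S) on a given window,
$$\mathbb P\bigl(\operatorname{dist}(z,R(p))\le\hat\rho(z)\text{ for all }z\bigr)\ge1-\alpha .$$
On compact sets of regular ridge points in the window, $\hat\rho$ has order $(\log n/n)^{1/(2d+8)}$ when $d\ge3$. When $d=2$ it has the optimal order $(\log n/n)^{1/8}$.

*Result 3: No assumptions in the plane (Theorems 6 and 7).* When $d=2$, such a bound for $E(p)$ can be made valid for every $C^2$ density. Its optimal order along regular ridges is
$$r_n=\bigl(\sqrt{\log n}/n\bigr)^{2/17}.$$
Neither restriction can be dropped. Away from critical points, no bound valid for all smooth densities shrinks if the target is $R(p)$ or if $d\ge3$.

With three bounded derivatives, the usual bias–variance calculation in the plane gives $(\log n/n)^{1/8}$. For one-sided inference, then, the sign condition can replace those three derivatives at no cost in rate. Dropping it as well, with target $E(p)$, costs a factor $n^{1/136}$ up to logarithms.

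*Related work.* We use the ridges of Eberly (1996). Genovese et al. (2014) proved their stability under perturbations that are small in $C^3$ and derived convergence rates. Limit laws and confidence regions for the unsmoothed ridge are due to Qiao and Polonik (2016) and Qiao (2021, 2023). Qiao (2026) treats a dynamical variant. These results are asymptotic, and the weakest smoothness they assume is a Hölder exponent above two.

One-sided inference goes back to Donoho (1988). Dümbgen and Walther (2008), Schmidt-Hieber, Munk and Dümbgen (2013) and Eckle et al. (2018) give multiscale sign statements for *linear* operators applied to a density. We adopt their form of statement for a nonlinear operator.

The set $E(p)$ consists of the ridge, valley and connector curves of Damon (1999). In cosmology it is the local skeleton of Novikov, Colombi and Doré (2006). Its description through extrema of the gradient norm on contours is classical; see Hoffman, Nord and Ruedenberg (1986) and Bégout et al. (2026).

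Our proofs borrow three general ideas: single crossing [Milgrom and Shannon (1994)], quadratic tests and mixture lower bounds [Ingster and Suslina (2003)], and corrugation [Gromov (1986)].

*Outline.* Section 2 defines the targets and the confidence statements. Section 3 gives the procedures and theorems. Section 4 has examples, and Section 5 contains the proofs.

## 2. Background

### 2.1. Ridges and the ridge equation

Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $P$ and density $p\in C^2(\mathbb R^d)$, $d\ge2$. Write $g$ and $H$ for the gradient and Hessian. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\dots,v_d$. Define
$$R(p)=\{z: Hg=\lambda_1g,\ \lambda_2<0\},\qquad E(p)=\{z:Hg\in\mathbb Rg\}.$$
Where $\lambda_1>\lambda_2$, the equation defining $R(p)$ is the familiar $v_2^Tg=\dots=v_d^Tg=0$.

In the plane, put $a\wedge b=a_1b_2-a_2b_1$. Then $E(p)$ is the zero set of
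$$F_p=g\wedge Hg=\tfrac12\,g\wedge\nabla\|g\|^2. \tag{1}$$
Where $F_p>0$, the norm $\|g\|$ increases along contours in the direction $g^\perp=(-g_2,g_1)$.

### 2.2. Smoothing

Let $B(z,r)$ be the closed ball. Fix a radial $C^\infty$ probability density $K$ supported in $B(0,1)$. Put $K_h=h^{-d}K(\cdot/h)$ and $p_h=p\star K_h$. The constants $c,C$ may change from line to line.

### 2.3. Honest distance bounds

Fix $\alpha\in(0,1)$. A *distance bound* is a statistic $\hat\rho(z)\in[0,\infty]$ that is continuous in $z$. For a target $\mathcal T\in\{R,E\}$, it is *honest for $\mathcal T$ over a class $\mathcal P$* if
$$\mathbb P_p\bigl(\operatorname{dist}(z,\mathcal T(p))\le\hat\rho(z)\text{ for all }z\bigr)\ge1-\alpha\qquad\text{for every }p\in\mathcal P. \tag{2}$$
Because (2) is simultaneous in $z$, it applies to the output $\hat R$ of any filament finder, however it was tuned. With probability at least $1-\alpha$, every point of $\hat R$ is within $\sup_{\hat R}\hat\rho$ of the target. The statement is one-sided, since the target may have further pieces. Section 3.7 gives two-sided sets under a geometric assumption.

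## 3. Main results

### 3.1. Assumptions

We keep the assumption needed for validity separate from the one needed for rates.

**(S)** On the set in question $g\neq0$, and there is a constant $\mu\ge0$ such that, with $e=g/\|g\|$,
$$v^THv<-\mu<e^THe\qquad\text{for all unit }v\perp g .$$

Throughout, $W$ is a given bounded open set, and $\mathcal S_W$ is the class of $C^2$ densities satisfying (S) on $W$. The constant $\mu$ is unknown and may vary freely over the class. Wherever (S) holds, $E(p)$ and $R(p)$ coincide.

**(P)** Fix $L\ge1$ and $0<\kappa\le1$. A point $z\in R(q)$ is *regular for $q$* if $q$ is $C^4$ on $B(z,\kappa)$, its derivatives of orders $0$ to $4$ have operator norm at most $L$ there, and at $z$
$$\lambda_1-\lambda_2\ge\kappa,\qquad v^T(H^2-\lambda_1H)v+D^3q(g,v,v)\ge\kappa\quad\text{for all unit }v\perp v_1. \tag{3}$$
Here $g$, $H$ and the eigenvalues are those of $q$. A set of regular points always has common constants $L,\kappa$. Our procedures do not use them.

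Both assumptions come from condition (P1) of Chen, Genovese and Wasserman (2015). With third derivatives measured in operator norm, that condition reads $\lambda_2\le-\beta_1$, $\lambda_1\ge\beta_0-\beta_1$ and $\|g\|\|D^3q\|\le\beta_0(\beta_1-\beta_2)$, for positive $\beta_0,\beta_1,\beta_2$. Its first two inequalities give (S) near any compact piece of ridge without critical points. All three give (3) for $\kappa\le\min(\beta_0,\beta_0\beta_2)$.

### 3.2. Sign certificates in the plane

We first find conditions on averages of $p$ that determine the sign of $F_p$ somewhere in a disc.

Let $0<\ell\le1/200$. A *frame* at scale $\ell$ is a map $\Psi(x,y)=z_1+\ell(xe_1+ye_2)$ with $e_1,e_2$ orthonormal. Its sign is $\omega=e_1\wedge e_2$. It is a *grid frame* if $z_1\in\ell^2\mathbb Z^2$ and the angle of $e_1$ lies in $2\pi\ell^2\mathbb Z$. Put
$$u=\ell^{-1}p\circ\Psi,\qquad \tilde u=u\star K_\ell=\ell^{-1}p_{\ell^2}\circ\Psi,\qquad \bar u=\tilde u\star K,\qquad G=\nabla\bar u .$$
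Let $\varphi(x)=\frac{35}{32}(1-x^2)_+^3$. This is a probability density with $\varphi\le1.1$, $|\varphi'|\le2$ and $|\varphi''|\le7$. Define
$$A_{12}=\iint\varphi(x)[\varphi(y-1)-\varphi(y+1)]\,\tilde u_x,\qquad A_{11}=-\iint\varphi'(x)\varphi(y)\,\tilde u_x,$$
$$\Delta=\bar u(12,0)-\bar u(-12,0),\qquad T^{j,\pm}=\int\varphi(x\mp7)\nabla\tilde u(x,j\ell)\,dx\quad(j\in\mathbb Z,\ |j\ell|\le4).$$
These quantities are linear in $p$. We also need one quadratic quantity,
$$Q=\ell\sum_{j,\pm}(T_2^{j,\pm})^2 .$$

For numbers $\gamma>0$ and $\delta\in[\ell,1/200]$, consider the inequalities
$$4|G_2|\le G_1\text{ at }(\pm600,300),\qquad\Delta\le48\gamma,\qquad\gamma A_{12}+10^7(\gamma^2\delta^2+A_{11}^2)<0. \tag{4}$$
There are three certificates.

**(C1)** For some integer $M\ge3$, $G_2(-M,0)\ge0$, and $(M-1)G_2+3|G_1|\le0$ at both points $(M,\pm4)$.

**(C2)** For some $\gamma,\delta$, (4) holds and $|G_2|\le\delta G_1$ at both points $\pm(20,-6)$.

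**(C3)** For some $\gamma,\delta$, (4) holds, every $T_1^{j,\pm}\ge\gamma$, and $Q\le\gamma^2\delta^2$.

The *disc* of the certificate is $\Psi(B(0,M+6))$ for (C1), and $\Psi(B(0,700))$ otherwise. Certificate (C1) is used where the gradient is small. In the other two, $A_{12}$ measures the linear part of the ridge equation, and $\delta$ limits how much the nonlinear part can offset it.

**Lemma 1 (Certificates are correct).** *Let $p\in C^2(\mathbb R^2)$. If a frame of sign $\omega$ satisfies (C1) or (C3), then $\omega F_p\le0$ somewhere in its disc. The same is true for (C2) if (S) holds on the disc.*

**Lemma 2 (Regular points have certificates).** *There are $C,\ell_0$, depending only on $L,\kappa$, with the following property. Suppose $\ell\le\ell_0$, $z_0$ is regular for $q$, and $\|\nabla p_{\ell^2}-\nabla q\|\le L\ell^2$ on $B(z_0,\kappa/2)$. Then for each sign there is a grid frame at scale $\ell$ that satisfies either (C1) with $M\le C$, or both (C2) and (C3). Its disc lies in $B(z_0,C\ell)$.*

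*The inequalities persist, with the same $M,\gamma,\delta$, if $\Delta,A_{11},A_{12}$ and the components of $G$ are changed by at most $\ell^2$, each $T_1^{j,\pm}$ is changed by at most $\ell$, and $Q$ is replaced by $5Q+\ell^2$.*

### 3.3. The bias of the smoothed ridge

In general dimension, the sign condition turns closeness of local averages into closeness of ridges.

**Lemma 3.** *For $\Lambda\ge1$ there are $C,h_0$, depending only on $d,L,\kappa,\Lambda$, with the following property. Let $z_0$ be regular for $q$, with $\|\nabla q(z_0)\|\ge\kappa$. Let $p\in C^2$ satisfy (S) on $B(z_0,\kappa)$. If $h\le h_0$ and*
$$|K_h\star(p-q)|\le\Lambda h^2\quad\text{on }h\mathbb Z^d\cap B(z_0,\kappa/2),$$
*then $\operatorname{dist}(z_0,R(p))\le C\sqrt h$.*

**Theorem 4 (Bias bound).** *There are $C,h_0$, depending only on $d,L,\kappa$, such that the following holds for every $C^2$ density $p$, every $h\le h_0$ and every $z$ that is regular for $p_h$.*

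1. *If $d=2$, then $\operatorname{dist}(z,E(p))\le C\sqrt h$.*
2. *If $p$ satisfies (S) on $B(z,\kappa)$ and $\|\nabla p_h(z)\|\ge\kappa$, then $\operatorname{dist}(z,R(p))\le C\sqrt h$.*

Regularity is required at a single bandwidth. The Hessians of $p$ and $p_h$ may be arbitrarily far apart.

### 3.4. Honest bounds for the true ridge

Each linear quantity in Section 3.2 equals $Pf=\mathbb Ef(X_1)$ for a known bounded function $f$. A *block* $f=(f_j)$ is either one such function, or the vector of functions giving all the $T_2^{j,\pm}$ of one frame. Within a block, each point lies in at most three of the sets $S_j=\{f_j\ne0\}$.

Let $P_N$ and $P_N'$ be the empirical measures of two disjoint subsamples of size $N=\lfloor n/2\rfloor$. If $J$ functions are used in total, put $t_n=\log(10nJ/\alpha)$. For each block define
$$\bar P=2\max_jP_N(S_j)+\frac{2t_n}N,\qquad\hat\varepsilon=4\max_j\|f_j\|_\infty\sqrt{\frac{\bar Pt_n}N}. \tag{5}$$
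The interval for a scalar $Pf$ is $P_Nf\pm\hat\varepsilon$. The upper confidence bound for $Q=\ell\|Pf\|^2$ is
$$\bar Q=\ell\bigl(2\langle P_Nf,P_N'f\rangle+2\hat\varepsilon\|P_Nf\|+\hat\varepsilon^2\bigr). \tag{6}$$

> **Algorithm 1: Planar distance bound**
>
> **Input:** Data, window $W$, level $\alpha$, target $R$ or $E$.
>
> 1. Take all grid frames centered in $W$ at dyadic scales $\ell\in[1/n,1/200]$, and all $M\le n$. Compute the intervals and $\bar Q$.
> 2. Use (C1) and (C2) for target $R$, and (C1) and (C3) for target $E$. Mark the disc of a certificate, with the sign of its frame, if its inequalities hold for all values in the intervals and with $\bar Q$ in place of $Q$.
> 3. Consider the pairs $D_+,D_-$ of marked discs that have opposite signs and whose convex hull lies in $W$.
>
> **Output:** $\hat\rho(z)=\min_{(D_+,D_-)}\max_{z'\in D_+\cup D_-}\|z-z'\|$, with $\min\emptyset=\infty$.

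Put $s_n=(\log n/n)^{1/8}$ if $d=2$, and $s_n=(\log n/n)^{1/(2d+8)}$ if $d\ge3$. An *arc* is a homeomorphic image of $[0,1]$.

**Theorem 5 (Inference under the sign condition).**

1. *For every $n$ there is a distance bound $\hat\rho_n$, depending only on the data, $W$ and $\alpha$, that is honest for $R$ over $\mathcal S_W$. For every $p\in\mathcal S_W$ and every compact set $\Gamma\subset W$ of regular points of $p$,*
$$\sup_\Gamma\hat\rho_n=O_P(s_n).$$
*When $d=2$, Algorithm 1 gives such a bound.*

2. *Let $d=2$, let $p_0\in\mathcal S_W$ be $C^\infty$, and let $\Gamma\subset R(p_0)\cap W$ be an arc. There is $c>0$ such that every sequence of bounds honest for $R$ over $\mathcal S_W$ satisfies*
$$\limsup_n\mathbb P_{p_0}\Bigl(\sup_\Gamma\hat\rho_n<cs_n\Bigr)\le\alpha .$$

*Remark.* We do not know whether the rate for $d\ge3$ is optimal. The numerical constants in Algorithm 1 were chosen to shorten the proofs, and they are too conservative for practical use.

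### 3.5. The optimal rate without assumptions

**Theorem 6 (Assumption-free inference in the plane).** *Let $d=2$ and $r_n=(\sqrt{\log n}/n)^{2/17}$.*

1. *For every $n$, Algorithm 1 with target $E$ is honest for $E$ over all $C^2$ densities. For every such density $p$ and every compact set $\Gamma\subset W$ of regular points of $p$,*
$$\sup_\Gamma\hat\rho_n=O_P(r_n).$$
*The set $\Gamma$ may contain critical points.*

2. *Let $p_0$ be a $C^\infty$ density, and let $\Gamma\subset R(p_0)$ be an arc on which $\nabla p_0\ne0$. There is $c>0$ such that every sequence of bounds honest for $E$ over all $C^\infty$ densities satisfies*
$$\limsup_n\mathbb P_{p_0}\Bigl(\sup_\Gamma\hat\rho_n<cr_n\Bigr)\le\alpha .$$

Here is the reason for the exponent. A smooth bump of height $r^3$ can move the ridge out of a disc of radius $r$. It becomes visible when $nr^8\asymp\log n$.

Without (S) there is a less visible way to do the same thing. Add ripples running along the gradient lines, with height $r^3$ and wavelength $r^2$. They average to zero, but their squared slope adds a term of order $r^2$ to $\|g\|^2$. By (1), varying their strength across the disc can remove the ridge. There are about $1/r$ ripples, each carrying information $nr^9$. If their phases are random, they become visible only when $(nr^9)^2/r\asymp\log n$. The statistic $\bar Q$ detects them at this threshold.

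### 3.6. What cannot be certified

**Theorem 7.** *Let $p_0$ be a $C^\infty$ density, and let $z_0\in R(p_0)$ satisfy $\nabla p_0(z_0)\ne0$. There is $c>0$ such that, for every $n$,*
$$\mathbb P_{p_0}(\hat\rho(z_0)<c)\le\alpha$$
*in each of the following cases:*

1. *$d=2$ and $\hat\rho$ is honest for $R$ over all $C^\infty$ densities;*
2. *$d\ge3$ and $\hat\rho$ is honest for $E$, or for $R$, over all $C^\infty$ densities.*

In the plane, the data alone can thus certify a solution of the ridge equation, but not that the solution satisfies the eigenvalue inequalities. In higher dimensions they cannot certify the equation either.

### 3.7. Confidence sets

A restriction on the geometry of the target turns (2) into a confidence set. Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and fix $\Lambda\ge0$. Let $\hat C$ be the set of $(x',y')\in W$ such that
$$\|y'-y\|\le\Lambda|x'-x|+(1+\Lambda)\hat\rho(z)\quad\text{for every }z\text{ with }B(z,\hat\rho(z))\subset W .$$

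**Corollary 8.** *Let $\hat\rho$ be honest for $\mathcal T$ over $\mathcal P$. Suppose $p\in\mathcal P$ and $\mathcal T(p)\cap W$ lies in the graph of a $\Lambda$-Lipschitz function of $x$. Then $\mathbb P_p(R(p)\cap W\subset\hat C)\ge1-\alpha$. In the settings of Theorems 5(1) and 6(1), the sections $\{x=\mathrm{const}\}$ of $\hat C$ through points of $\Gamma$ have diameter $O_P(s_n)$ and $O_P(r_n)$, respectively, uniformly over $\Gamma$.*

Indeed, on the event in (2), each such $z$ is within $\hat\rho(z)$ of the graph, so the triangle inequality gives coverage. Taking $z\in\Gamma$ gives the diameters.

## 4. Examples

Consider first the Gaussian density $p\propto\exp(-(ax^2+by^2)/2)$ with $0<a<b$. The set $E(p)$ is the union of the two axes. The $x$-axis lies in $R(p)$, and on it the second expression in (3) equals $p^2b(b-a)$. Every compact segment of this axis therefore consists of regular points. Theorem 6(1) covers all such segments in $W$, including those through the mode. Theorem 5 applies in a small window around any point of the axis other than the mode.

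Next let $W=(-1,1)\times(-\frac12,\frac12)$, and suppose $p=c\,\psi(3+x-y^2/2)$ on $W$. Here $\psi$ is any smooth positive convex function with $1\le\psi'\le2$. Then $v^THv\le-4c/5$ and $e^THe\ge-2c/5$, so (S) holds. Since $\psi'$ may approximate a step function, the gradients of these densities have no common modulus of continuity. Theorem 5 is honest over all of them at once.

## 5. Proofs

### 5.1. The planar certificates

**Proof of Lemma 1.** We have $F_u=\omega\ell F_p\circ\Psi$. Suppose, for a contradiction, that $F_u>0$ on the whole disc. We work in frame coordinates and write $g=(u_x,u_y)$. All points used below lie in the disc.

*Step 1: Single crossing.* For $z\ne z'$,
$$(z'-z)\wedge g(z)\ge0\quad\Longrightarrow\quad(z'-z)\wedge g(z')>0. \tag{7}$$
To see this, put $w=z'-z$ and $f(t)=w\wedge g(z+tw)$. At a zero of $f$ we have $g=sw$ with $s\neq0$, so $f'=F_u/s^2>0$. Hence $f(0)\ge0$ implies $f>0$ on $(0,1]$.

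The conclusion of (7) is linear in $u$, so it can be averaged. We claim that
$$(c-z)\wedge G(c)\le0\quad\Longrightarrow\quad(c-z)\wedge g(z)<2\|g(z)\|. \tag{8}$$
If the right side fails, then $(z'-z)\wedge g(z)\ge0$ for all $z'\in B(c,2)$. Integrate the conclusion of (7) against $(K_\ell\star K)(z'-c)$, a radial weight supported in $B(c,2)$. The term $(z'-c)\wedge g(z')$ is the angular derivative of $u$ about $c$, and it integrates to zero. This leaves $(c-z)\wedge G(c)>0$, which proves (8).

*Step 2: Certificate (C1).* Let $z\in B((-M,0),2)$ and $c=(M,\pm4)$. Then $c-z=(a,\pm b_\pm)$ with $a\ge2M-2>2$ and $2\le b_\pm\le6$. By (C1), the hypothesis of (8) holds for both choices of $c$. Choosing the sign suitably gives
$$au_y+2|u_x|<2|u_x|+2|u_y|\quad\text{at }z .$$
Thus $u_y<0$ on $B((-M,0),2)$, which contradicts $G_2(-M,0)\ge0$.

From now on, assume (4).

*Step 3: The direction of the gradient.* Let $z\in\Omega=[-40,40]^2$ and $c=(\pm600,300)$. Then $c-z=(\pm a_\pm,b)$ with $560\le a_\pm\le640$ and $260\le b\le340$. By (4), the hypothesis of (8) holds for both choices. Hence $558|u_y|<bu_x+2|u_x|$, and so
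$$u_x>|u_y|\quad\text{on }\Omega .$$
Put $m=u_y/u_x$. Contours in $\Omega$ are graphs over $y$, with $dx/dy=-m$ and $|m|<1$. If $z$ lies to the left of $z'$ and their chord has slope $\sigma$, then (7) becomes
$$m(z)\ge\sigma\quad\Longrightarrow\quad m(z')>\sigma. \tag{9}$$
Also, $u$ increases in every direction $(1,s)$ with $|s|\le1$. For $|y|\le3$ this gives $u(4,y)\le\bar u(12,0)$ and $u(-4,y)\ge\bar u(-12,0)$. Therefore
$$\int_{-4}^4u_x(x,y)\,dx\le48\gamma. \tag{10}$$

*Step 4: The size of the slope.* For $|y|\le3$ put $\bar m(y)=\max_{|x|\le4}|m(x,y)|$. We show that
$$\int_{-3}^3\bar m^2\le3088\,\delta^2,\qquad\int_{-3}^3\bar m\le137\,\delta<1. \tag{11}$$
The second bound follows from the first by Cauchy–Schwarz. Let $z=(x,y)\in[-4,4]\times[-3,3]$.

Assume (C2) and (S). Then $m$ decreases upward along contours, because
$$(g^\perp)^T\nabla m=(g^\perp)^TD^2u\,g^\perp/u_x^2<0 .$$
Suppose $m(z)\ge\delta$. By (9), $m>\delta$ on the ray of slope $\delta$ going right from $z$, within $\Omega$. The contour through any point of $B((20,-6),2)$, followed upward, crosses this ray at an abscissa in $[6,34]$. Hence $m>\delta$ on that ball, and $G_2>\delta G_1$ at its center. This contradicts (C2). If $m(z)\le-\delta$, the ray of slope $-\delta$ going left gives, in the same way, $m<-\delta$ on $B((-20,6),2)$. So $\bar m\le\delta$.

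Assume instead (C3). Suppose $|m(z)|\ge\lambda$, where $8\ell\le\lambda\le1$, and put $j=\lfloor(y+\lambda/2)/\ell\rfloor$. The vector $T^{j,\pm}$ is an average of $g$, with nonnegative weights, over points $(x',y')$ satisfying
$$1\le\pm(x'-x)\le13,\qquad\lambda/4\le y'-y\le\lambda .$$
If $m(z)\ge\lambda$, the chords to the points on the right have slopes in $[\lambda/52,\lambda]$. By (9), $m>\lambda/52$ at those points, so $T_2^{j,+}\ge\gamma\lambda/52$. If $m(z)\le-\lambda$, the contrapositive of (9) gives $T_2^{j,-}\le-\gamma\lambda/52$.

Let $\bar T$ equal $\max_\pm|T_2^{j,\pm}|$ on $[j\ell,(j+1)\ell)$ for $|j\ell|\le4$, and zero elsewhere. We have shown that translation by $\lambda/2$ maps $\{\bar m\ge\lambda\}$ into $\{\bar T\ge\gamma\lambda/52\}$. Integrating the measures of these sets against $2\lambda\,d\lambda$ gives
$$\int\bar m^2\le6(8\ell)^2+52^2Q/\gamma^2\le3088\,\delta^2 .$$

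*Step 5: Transport along contours.* Fix $y,y'\in[-3,3]$. For $|x|\le3$, follow the contour through $(x,y)$ to the point $(\tau(x),y')$. By (11), it stays in $|x|<4$, and $D(x)=\tau(x)-x$ satisfies $|D|\le137\delta$. Since $u(\tau(x),y')=u(x,y)$, every continuous $f$ supported in $[-2,2]$ satisfies
$$\int f(x)u_x(x,y')\,dx=\int_{-3}^3f(\tau(x))u_x(x,y)\,dx. \tag{12}$$

For $|\xi|\le\ell$ and $k=0,1$, put $I_k(\xi,y)=\int\varphi^{(k)}(x-\xi)u_x(x,y)\,dx$. Let $(\xi,\zeta)\sim K_\ell$ and $Y_0\sim\varphi$ be independent, and put $Y=\zeta+Y_0$. Then
$$A_{11}=-\mathbb EI_1(\xi,Y),\qquad A_{12}=\mathbb E[I_0(\xi,Y+1)-I_0(\xi,Y-1)].$$
By (10) and (12), any two values of $I_1$ differ by at most $7(137\delta+2\ell)48\gamma$. Hence
$$|I_1|\le|A_{11}|+46704\,\gamma\delta. \tag{13}$$

Now let $y<y'$. By (1), $\|g\|$ increases upward along contours. Therefore
$$\tau'(x)=\frac{u_x(x,y)}{u_x(\tau(x),y')}\le\frac{\|g(\tau(x),y')\|}{u_x(\tau(x),y')}\le1+\tfrac12\bar m(y')^2 .$$
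The function $\varphi'(x-\xi)$ has the sign of $\xi-x$ and vanishes for $|x-\xi|\ge1$. It follows that
$$\varphi'(x-\xi)\,(D(x)-D(\xi))\ge-\bar m(y')^2 .$$
Apply (12) to $\varphi(\cdot-\xi)$, expand to second order, and use (10). This gives
$$I_0(\xi,y')-I_0(\xi,y)\ge D(\xi)I_1(\xi,y)-48\gamma\bigl[\bar m(y')^2+\tfrac72(137\delta)^2\bigr].$$
Take $y=Y-1$ and $y'=Y+1$, and average. The density of $Y+1$ is at most $1.1$, so (11) and (13) yield
$$A_{12}\ge-137\,\delta|A_{11}|-9.8\cdot10^6\,\gamma\delta^2 .$$
Thus $\gamma A_{12}\ge-10^7(\gamma^2\delta^2+A_{11}^2)$, contradicting (4). ∎

**Proof of Lemma 2.** Here $g$ and $H$ refer to $q$, and the constants in $O(\cdot)$ depend only on $L$. Put $\gamma_0=\|g(z_0)\|$. We choose constants $C_1,M_0,M_1,M$ in that order, and then take $\ell_0$ small.

*Case 1: $\gamma_0\ge M_1\ell$.* Use a positively oriented eigenbasis at $z_0$ with $g(z_0)=\gamma_0v_1$. At $z_0+sv_2$,
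$$g_1=\gamma_0+O(s^2),\qquad g_2=\lambda_2s+O(s^2),\qquad H_{12}=sD^3q(v_1,v_2,v_2)+O(s^2),$$
where the coefficients are evaluated at $z_0$. Since $F_q=(g_1^2-g_2^2)H_{12}+g_1g_2(H_{22}-H_{11})$,
$$F_q(z_0+sv_2)=\gamma_0s\,\Theta+O(\gamma_0s^2+|s|^3),$$
where $\Theta=\lambda_2(\lambda_2-\lambda_1)+D^3q(g,v_2,v_2)\ge\kappa$ by (3).

Given $\omega$, put $z_*=z_0-\omega M_0\ell v_2$ and $\gamma_*=\|g(z_*)\|$. If $M_1\ge2LM_0$, then $\gamma_*\in[\gamma_0/2,3\gamma_0/2]$, and $\omega F_q(z_*)\le-\kappa\gamma_0M_0\ell/2$ for small $\ell$. Put $e_1=g(z_*)/\gamma_*$ and $e_2=\omega e_1^\perp$, and let $H^*$ be the matrix of $H(z_*)$ in this basis. Then
$$\gamma_*H_{12}^*=\omega F_q(z_*)/\gamma_*\le-\kappa M_0\ell/3 .$$

Round this frame, centered at $z_*$, to a grid frame. For $\|w\|\le700$,
$$\nabla\tilde u(w)=(\gamma_*,0)+\ell H^*w+O(\ell^2).$$
Consequently, also after the permitted changes,
$$G,\ T^{j,\pm}=(\gamma_*,0)+O(\ell),\qquad\Delta=24\gamma_*+O(\ell),\qquad Q=O(\ell^2),$$
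$$A_{11}=O(\ell),\qquad A_{12}=2\ell H_{12}^*+O(\ell^2).$$

Choose $C_1\ge L$ so that $|G_2|\le C_1\ell$ and $Q\le C_1^2\ell^2$. Set $\gamma=2\gamma_*/3$ and $\delta=C_1\ell/\gamma\ge\ell$. Since $\gamma A_{12}\le-\frac49\kappa M_0\ell^2+O(\ell^2)$, the last inequality of (4) holds for large $M_0$. Then choose $M_1$ so large that $G_1\ge\gamma$, $T_1^{j,\pm}\ge\gamma$, $\Delta\le48\gamma$ and $\delta\le1/200$. Now $|G_2|\le\delta G_1$ at all the relevant points, and both (C2) and (C3) hold.

*Case 2: $\gamma_0<M_1\ell$.* Take $e_1=(v_1+v_2)/\sqrt2$ and $e_2=(v_2-v_1)/\sqrt2$, choosing the sign of $v_2$ so that $e_1\wedge e_2=\omega$. Then $e_2^TH(z_0)e_1\le-\kappa/2$. Round this frame, centered at $z_0$, to a grid frame. For $\ell\le M^{-2}$, Taylor expansion gives
$$G_2(-M,0)\ge\tfrac12\kappa M\ell-O(M_1\ell),\qquad G_2(M,\pm4)\le-\tfrac12\kappa M\ell+O(M_1\ell),$$
and $|G_1(M,\pm4)|=O((M+M_1)\ell)$. So (C1) holds for a large constant $M$, also after the permitted changes. ∎

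### 5.2. The bias bound

**Proof of Lemma 3.** Write $B_s=B(z_0,s)$ and $b=\kappa/(10L)$. On $B_b$, the gradient $\nabla q$ is within $\kappa/10$ of $\nabla q(z_0)$. The symbols $g,H,e$ refer to $p$.

Call a point *good* if $|p-q|\le\Lambda h^2$ there. A continuous function attains its weighted average over a ball. Hence every point of $B_b$ is within $ah$ of a good point, where $a=1+\sqrt d$.

By (S), the restriction of $p$ to a segment in $B_b$ has negative second derivative at each of its critical points. Thus $p$ is quasi-concave on $B_b$, and
$$(z'-z)^Tg(z)\le0\quad\Longrightarrow\quad p(z')\le p(z). \tag{14}$$

*Step 1: $|p-q|\le Ch$ on $B_{b/2}$.* Let $z\in B_{3b/4}$. Choose a good point within $Ch$ of $z$ in each open orthant about $z$. Their convex hull contains $z$, so $p(z)\ge q(z)-Ch$.

For $z\in B_{b/2}$, choose a good point $z'$ within $ah$ of $z+kh\nabla q(z)/\|\nabla q(z)\|$, and put $z''=2z'-z$. If $k$ is a large constant, the lower bound just proved gives $p(z'')>p(z')$. Quasi-concavity then forces $p(z)\le p(z')\le q(z)+Ch$.

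*Step 2: From values to gradients.* Suppose $|p-q|\le\varepsilon$ on $B_s$, where $b/4\le s\le b/2$ and $\varepsilon\le Ch$. We claim that
$$\|g-\nabla q\|\le C\sqrt\varepsilon\quad\text{on }B_{s-2\sqrt\varepsilon}. \tag{15}$$
Let $z\in B_{s-\sqrt\varepsilon}$. Applying (14) with $z'=z+\sqrt\varepsilon\,v$ gives $v^T\nabla q(z)\le C\sqrt\varepsilon$ for every unit $v$ with $v^Tg(z)\le0$. So the angle between $g(z)$ and $\nabla q(z)$ is at most $C\sqrt\varepsilon$.

This bounds the unknown constant $\mu$. By Step 1 and the angle bound, $g$ makes an angle of at most $\pi/3$ with a fixed unit vector $\nu$ on $B_{b/4}$. Also $\operatorname{div}e=(\operatorname{tr}H-e^THe)/\|g\|\le-\mu/\|g\|$. The divergence theorem gives
$$\int_{B_{b/4}}\|g\|\le2\int_{B_{b/4}}\nu^Tg\le C,\qquad\mu\int_{B_{b/4}}\|g\|^{-1}\le C .$$
By Cauchy–Schwarz, $\mu\le C$.

Now let $z(t)$ be the unit-speed gradient curve of $p$ through $z\in B_{s-2\sqrt\varepsilon}$, and put $f(t)=p(z(t))$. Then $f'=\|g\|$ and $f''=e^THe>-\mu$. With $t=\sqrt\varepsilon$,
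$$\frac{f(0)-f(-t)}t-\frac{\mu t}2\le\|g(z)\|\le\frac{f(t)-f(0)}t+\frac{\mu t}2 .$$
Replacing $p$ by $q$ changes each quotient by at most $2\sqrt\varepsilon$. By the angle bound, each quotient then equals $\|\nabla q(z)\|+O(\sqrt\varepsilon)$. This proves (15).

*Step 3: Iteration.* Comparing each point with a nearby good point and using (15), we get
$$|p-q|\le\Lambda h^2+Ch\sqrt\varepsilon\quad\text{on }B_{s-2\sqrt\varepsilon-ah}.$$
The right side is at most $\varepsilon/2$ as long as $\varepsilon\ge C'h^2$, for a large constant $C'$. Start from Step 1 and halve $\varepsilon$ until this fails. The total loss of radius is $O(\sqrt h+h\log(1/h))$. A last use of (15) gives $\|g-\nabla q\|\le Ch$ on $B_{b/4}$.

*Step 4: Minimizing on a contour.* Put $\Phi=\frac12\|\nabla q\|^2-\lambda q$, where $\lambda$ is the largest eigenvalue of $D^2q(z_0)$. Then $\nabla\Phi(z_0)=0$. By (3), $D^2\Phi(z_0)\ge\kappa$ on the orthogonal complement of $\nabla q(z_0)$.

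Let $r=k'\sqrt h$, and suppose $\|z-z_0\|=r$ and $p(z)=p(z_0)$. By Step 3, $|q(z)-q(z_0)|\le Chr$. The component of $z-z_0$ along $\nabla q(z_0)$ is therefore $O(hr+r^2)$. For small $h$ this gives $\Phi(z)-\Phi(z_0)\ge\kappa r^2/4$, and hence
$$\tfrac12\|g(z)\|^2-\tfrac12\|g(z_0)\|^2\ge\kappa r^2/4-Ch>0$$
if $k'$ is a large constant. So the minimum of $\|g\|^2$ on $\{p=p(z_0)\}\cap B_r$ is attained in the interior of $B_r$. By Lagrange multipliers, $Hg\in\mathbb Rg$ there. By (S), the minimizer lies in $R(p)$. ∎

**Proof of Theorem 4.** Take $q=p_h$. For part 1, apply Lemmas 2 and 1 with $\ell=\sqrt h$. The disc $B(z,C\sqrt h)$ contains a point where $F_p\le0$ and a point where $F_p\ge0$, so it contains a zero of $F_p$. For part 2, note that $|K_h\star(p-q)|=|q-K_h\star q|\le Lh^2$ on $B(z,\kappa/2)$, and apply Lemma 3. ∎

### 5.3. The upper bounds

**Lemma 9.** *With probability at least $1-\alpha/n$, the following hold for all blocks. Each scalar interval contains $Pf$, and $\bar P\le4\max_jP(S_j)+6t_n/N$. For each vector block, with a universal constant $C$,*
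$$Q\le\bar Q\le5Q+C\ell\hat\varepsilon\Bigl(\hat\varepsilon+\bigl(\textstyle\sum_jPf_j^2/N\bigr)^{1/2}\Bigr).$$

**Proof.** By the binomial tail bounds, each of the inequalities
$$P(S_j)\le2P_N(S_j)+2t_n/N,\qquad P_N(S_j)\le2P(S_j)+2t_n/N$$
fails with probability at most $e^{-t_n}$. Assume they all hold.

Put $b=\max_j\|f_j\|_\infty$. For a unit vector $a$, bounded overlap gives $|a^Tf|\le\sqrt3\,b$ and $P(a^Tf)^2\le v:=3b^2\max_jP(S_j)$. Bernstein's inequality shows that, except with probability $2e^{-t_n}$,
$$|a^T(P_N-P)f|\le\sqrt{2vt_n/N}+2bt_n/(\sqrt3N)\le\hat\varepsilon .$$
This covers the scalar blocks.

For a vector block put $\theta=Pf$. Apply the bound with $a$ parallel to $\theta$. Then apply it to $P_N'$, conditionally on the first subsample, with $a$ parallel to $P_Nf$. We obtain
$$\bigl|\langle P_Nf,P_N'f\rangle-\|\theta\|^2\bigr|\le\hat\varepsilon\|P_Nf\|+\hat\varepsilon\|\theta\| .$$
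Since $2\hat\varepsilon\|\theta\|\le\hat\varepsilon^2+\|\theta\|^2$, this gives
$$Q\le\bar Q\le5Q+4\ell\hat\varepsilon(\hat\varepsilon+Z),\qquad Z=\|P_Nf-\theta\| .$$
Talagrand's inequality [Bousquet (2002)], applied to the class $\{a^Tf:\|a\|=1\}$, gives $Z\le2\mathbb EZ+\sqrt{2vt_n/N}+Cbt_n/N$ except with probability $e^{-t_n}$. Also $(\mathbb EZ)^2\le\sum_jPf_j^2/N$. The failure probabilities sum to at most $7Je^{-t_n}\le\alpha/n$. ∎

**Proof of Theorems 5(1) and 6(1).** Work on the event of Lemma 9. In every case $J$ is polynomial in $n$, so $t_n=O(\log n)$.

*Validity in the plane.* Every marked disc has a true certificate. By Lemma 1, each pair in step 3 of Algorithm 1 contains a point where $F_p\le0$ and a point where $F_p\ge0$. The segment joining them meets $E(p)$ and lies in $W$. For the minimizing pair it also lies in $B(z,\hat\rho(z))$. This proves (2) for $E$. Under (S) we have $E(p)\cap W=R(p)\cap W$, which proves (2) for $R$.

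*Rates in the plane.* Consider frames within $C\ell$ of $\Gamma$, with $\ell\to0$ and $\ell^3\ge\log n/n$. There $p\le L$. Moving derivatives onto the weights and using (5) gives the following orders.

| Quantity | Bound on $f$ | Area of support | $\hat\varepsilon$ |
|---|---|---|---|
| $G,\Delta,A_{11},A_{12}$ | $\ell^{-3}$ | $\ell^2$ | $\sqrt{\log n/(n\ell^4)}$ |
| $T_1^{j,\pm}$ | $\ell^{-4}$ | $\ell^3$ | $\sqrt{\log n/(n\ell^5)}$ |
| $T_2^{j,\pm}$ | $\ell^{-5}$ | $\ell^3$ | $\sqrt{\log n/(n\ell^7)}$ |

Lemma 2 applies with $q=p$ at every point of $\Gamma$.

For Theorem 5, choose a dyadic $\ell\in[ks_n,2ks_n]$, with $k$ a large constant. Then $2\hat\varepsilon\le\ell^2$ in the first row, which is the only row used by (C1) and (C2). The discs supplied by Lemma 2 are marked, and so $\sup_\Gamma\hat\rho\le C\ell$ for large $n$.

For Theorem 6, choose a dyadic $\ell\in[kr_n,2kr_n]$. Then $\hat\varepsilon$ is $o(\ell^2)$ in the first row and $o(\ell)$ in the second. A vector block has $O(1/\ell)$ coordinates, so $\sum_jPf_j^2\le C\ell^{-8}$. By Lemma 9,
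$$\bar Q\le5Q+C\Bigl(\frac{\log n}{n\ell^6}+\frac{\sqrt{\log n}}{n\ell^{13/2}}\Bigr).$$
Since $n\ell^{17/2}\ge k^{17/2}\sqrt{\log n}$, this is at most $5Q+\ell^2$ for large $k$ and $n$. Lemma 2 again gives $\sup_\Gamma\hat\rho\le C\ell$.

*Theorem 5 for $d\ge3$.* Put $h=(\log n/n)^{1/(d+4)}$, and use the scalar blocks $f=K_h(z'-\cdot)$ for $z'\in h\mathbb Z^d\cap W$. Let $\mathcal C$ be the set of $\tilde p\in\mathcal S_W$ such that $|\tilde p_h(z')-P_Nf|<2\hat\varepsilon$ for all these $z'$. Define
$$\hat\rho(z)=\sup_{\tilde p\in\mathcal C}\operatorname{dist}(z,R(\tilde p)),\qquad\sup\emptyset=0 .$$
This function is either 1-Lipschitz or identically infinite. It is lower semicontinuous in the interval endpoints, and hence measurable. It is honest because $p\in\mathcal C$ on our event.

Decrease $\kappa$ so that $\|\nabla p\|\ge\kappa$ on $\Gamma$ and the closed $\kappa$-neighborhood of $\Gamma$ lies in $W$. Within $\kappa/2$ of $\Gamma$ we have $\hat\varepsilon\le C\sqrt{\log n/(nh^d)}=Ch^2$. Apply Lemma 3 to each $\tilde p\in\mathcal C$, with $q=p$. This gives $\sup_\Gamma\hat\rho\le C\sqrt h=Cs_n$. ∎

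### 5.4. The lower bounds

Write $\langle V,V'\rangle_0=\int VV'/p_0$.

**Lemma 10.** *Let $p_0$ be a continuous planar density that is positive on a compact set $\Gamma$. Let $r=r(n)$ satisfy $nr^{10}\to0$. Suppose that for all large $n$ there are at least $n^{1/9}$ points $z_k\in\Gamma$, and random functions $V_k$, such that:*

1. *the $V_k$ are supported in disjoint balls $B(z_k,Cr)$, and $|V_k|\le Cr^3$;*
2. *$p=(p_0+V_k)/(1+\int V_k)$ belongs to $\mathcal P$, and $\operatorname{dist}(z_k,E(p))\ge c_1r$;*
3. *$\mathbb E\exp(n\langle V_k,V_k'\rangle_0)\le n^{1/10}$, where $V_k'$ is an independent copy of $V_k$.*

*Then bounds honest for $E$ or $R$ over $\mathcal P$ satisfy $\limsup_n\mathbb P_{p_0}(\sup_\Gamma\hat\rho_n<c_1r)\le\alpha$.*

**Proof.** Draw $p$ by choosing $k$ uniformly and then drawing $V_k$. For two independent draws, $\int V$ and $\int V'$ are $O(r^5)$, so
$$\int pp'/p_0=1+\langle V,V'\rangle_0+O(r^{10}).$$
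The inner product vanishes unless the two indices agree. Under $p_0$, the likelihood ratio of the mixture therefore has second moment
$$\mathbb E\Bigl(\int pp'/p_0\Bigr)^n\le e^{Cnr^{10}}(1+n^{1/10-1/9})\to1 .$$
So the total variation distance between the mixture and $\mathbb P_{p_0}$ tends to zero. Under each $p$, the event $\sup_\Gamma\hat\rho_n<c_1r$ implies a failure of coverage, and has probability at most $\alpha$. ∎

Both lower bounds use the following coordinates. Since $p_0\ge0$ and $\nabla p_0\ne0$ on $\Gamma$, we have $p_0>0$ there. After shortening $\Gamma$, choose smooth coordinates $(t,y)$ near it in which $t=p_0$ and $y$ is constant on gradient lines. Put $a=\|\nabla t\|^2$ and $b=\|\nabla y\|^2$. For any $p$ we have $\|\nabla p\|^2=ap_t^2+bp_y^2$. By (1), $F_p$ is a nonvanishing multiple of
$$\mathcal F_p=p_t\,\partial_y\|\nabla p\|^2-p_y\,\partial_t\|\nabla p\|^2. \tag{16}$$
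Taking $p=p_0$ shows that $a_y=0$ on $\Gamma$. Hence $a_y=O(r)$ within distance $O(r)$ of $\Gamma$.

For any fixed $C$, the arc contains at least $c/r$ points $z_k=(t_k,y_k)$ whose balls $B(z_k,Cr)$ are disjoint. When $r$ has order $s_n$ or $r_n$, this number eventually exceeds $n^{1/9}$, and $nr^{10}\to0$. Fix a smooth function $\chi$, supported in $(-1,1)^2$ and equal to one on $[-\frac12,\frac12]^2$.

**Proof of Theorem 5(2).** Put
$$V_k=Mr(t-t_k)(y-y_k)\,\chi\Bigl(\frac{t-t_k}r,\frac{y-y_k}r\Bigr).$$
On the inner box where $\chi=1$, (16) gives $\mathcal F_{p_0+V_k}=a_y+2aMr+o(r)$. This is positive if $M$ is a large constant. Since $\|V_k\|_{C^2}=O(r)$, the strict inequalities in (S) persist. Normalization changes neither (S) nor $E$. Finally, $n\langle V_k,V_k\rangle_0\le Cnr^8$. So Lemma 10 applies with $r=c_2s_n$, for small $c_2$. ∎

**Proof of Theorem 6(2).** We construct random ripples for which $\|\nabla p\|^2$ is prescribed exactly and whose mean is negligible.

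*Step 1: A random profile.* Let $\mathbb B$ be a two-sided Brownian motion, and let $\psi$ be a smooth probability density supported in $[-1,1]$. Put
$$Z(v)=\int\psi(v-w)\operatorname{sign}\bigl(\mathbb B(w+1)-\mathbb B(w)\bigr)\,dw .$$
The process $Z$ is stationary and centered. It and all its derivatives have deterministic bounds. The value $Z(v)$ depends only on the increments of $\mathbb B$ in $[v-1,v+2]$. Moreover $\sigma^2=\mathbb EZ'(0)^2>0$. Otherwise $Z$ would be constant in $v$, and so zero by finite dependence, whereas $Z(0)=1$ with positive probability.

*Step 2: An eikonal equation.* Let $M\ge1$ and $\theta=Mr$. In Steps 2 to 4, constants do not depend on $M$, provided $\theta$ is small. Let $a_k,b_k$ be the values of $a,b$ at $z_k$, and put
$$s=\frac{t-t_k}r,\qquad v=\frac{y-y_k}{r\theta}.$$
We seek $p=t+r\theta^2U(s,v)$ such that
$$\|\nabla p\|^2=a+\theta^2b_k\sigma^2(2+\theta v),\qquad U(0,v)=\sqrt{2+\theta v}\,Z(v). \tag{17}$$
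Since $p_t=1+\theta^2U_s$ and $p_y=\theta U_v$, the equation is
$$2U_s+\theta^2U_s^2=\bigl[b_k\sigma^2(2+\theta v)-bU_v^2\bigr]/a .$$
Take the root that stays bounded as $\theta\to0$, and write it as $U_s=\mathcal H(s,v,U_v)$. For $|s|\le1$, $|\theta v|\le3/2$ and bounded third argument, $\mathcal H$ and its derivatives are bounded uniformly in $\theta$, $r$ and $k$. The same is true of the initial data.

The method of characteristics [Evans (2010), Section 3.2] therefore gives a deterministic constant $s_0\in(0,1)$ and a smooth solution on $|s|\le s_0$, $|\theta v|\le1$, with
$$|U|+|U_s|+|U_v|\le C .$$
Indeed, the map sending the starting point of a characteristic to its position at time $s$ has derivative $1+O(s)$, and so is invertible for small $s$. Characteristics have bounded speed. After decreasing $s_0$, the value $U(s,v)$ thus depends only on $Z$ restricted to $[v-1,v+1]$.

*Step 3: The ridge equation has no solution.* By (17),
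$$\partial_y\|\nabla p\|^2=a_y+M^2r\,b_k\sigma^2,\qquad\partial_t\|\nabla p\|^2=a_t .$$
Also $p_t\ge1/2$ and $|p_y|\le CMr$. For a large constant $M$, (16) gives
$$\mathcal F_p\ge\tfrac12(M^2b_k\sigma^2-C)r-CMr>0 .$$

*Step 4: The mean is small.* We claim that $|\mathbb EU(s,v_0)|\le C\theta$ for $|s|\le s_0$ and $|\theta v_0|\le1$. Put $c_0=2+\theta v_0$ and $\nu=b_k/a_k$. Let $U^0$ solve, on the whole $v$-line, the problem with frozen coefficients,
$$U_s^0=\tfrac\nu2\bigl[c_0\sigma^2-(U_v^0)^2\bigr],\qquad U^0(0,\cdot)=\sqrt{c_0}\,Z .$$
We may use the same $s_0$. On $|v-v_0|\le1$, the right sides and the initial data of the two problems differ by $O(\theta)$ in $C^2$. Gronwall's inequality for the characteristic equations gives $|U-U^0|(s,v_0)\le C\theta$.

The process $\pi=U_v^0$ is stationary in $v$, has bounded derivatives, and satisfies $\pi_s+\nu\pi\pi_v=0$. Hence
$$\partial_s\mathbb E\pi^2=-\tfrac{2\nu}3\,\partial_v\mathbb E\pi^3=0 .$$
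Thus $\mathbb E\pi^2=c_0\sigma^2$ for all $s$, so $\mathbb EU_s^0=0$ and $\mathbb EU^0=0$. This proves the claim.

*Step 5: The exponential moment.* Fix $M$ as in Step 3, and put
$$V_k=r\theta^2\chi(s/s_0,\theta v)\,U(s,v).$$
Conditions 1 and 2 of Lemma 10 hold. By Step 4, $|\mathbb EV_k|\le Cr^4$, so
$$\mathbb E\langle V_k,V_k'\rangle_0=\int(\mathbb EV_k)^2/p_0\le Cr^{10}.$$

Split $\langle V_k,V_k'\rangle_0$ into the integrals $\xi_i$ over the strips $i\le v<i+1$. There are at most $C/r$ nonzero terms. Each strip meets the support in area $O(r^3)$, so $|\xi_i|\le Cr^9$. The term $\xi_i$ depends only on the increments of the two Brownian motions in $[i-2,i+4]$. Terms whose indices agree modulo six are therefore independent. Hölder's inequality over the six classes, followed by Hoeffding's lemma, gives
$$\mathbb E\exp(n\langle V_k,V_k'\rangle_0)\le\exp(Cnr^{10}+Cn^2r^{17}).$$
With $r=c_2r_n$ we have $n^2r^{17}=c_2^{17}\log n$. Condition 3 holds for small $c_2$, and Lemma 10 completes the proof. ∎

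### 5.5. Impossibility

**Proof of Theorem 7.** Let $g_0$ and $H_0$ be the gradient and Hessian of $p_0$. Let $\beta(t)\in\mathbb R$ and $\xi(t)\perp g_0(z_0)$ be smooth and $2\pi$-periodic, with $|\beta'|\le1/2$. Put $A(t,z)=\beta(t)+\xi(t)^T(z-z_0)$ and
$$p_\varepsilon(z)=p_0(z)+\varepsilon\chi_0(z)A(p_0(z)/\varepsilon,z).$$
Here $\chi_0$ is a smooth cutoff, equal to one near $z_0$ and compactly supported in $\{p_0>0\}$. For small $\varepsilon$, normalizing $p_\varepsilon$ gives a smooth density, which tends to $p_0$ in total variation as $\varepsilon\to0$.

It suffices to find $c>0$ such that the target of $p_\varepsilon$ misses $B(z_0,c)$ for all small $\varepsilon$. Honesty then gives $\mathbb P_{p_\varepsilon}(\hat\rho(z_0)<c)\le\alpha$, and we let $\varepsilon\to0$ with $n$ fixed.

Near $z_0$, with $\nabla$ acting on the second argument of $A$, the gradient and Hessian of $p_\varepsilon$ are
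$$g=(1+A_t)g_0+\varepsilon\nabla A,\qquad H=(1+A_t)H_0+\varepsilon^{-1}A_{tt}g_0g_0^T+g_0\nabla A_t^T+\nabla A_tg_0^T .$$
In particular $g\neq0$ there. Let $\Pi$ be the projection onto the orthogonal complement of $g$. Then $\Pi g_0=-\varepsilon\Pi\nabla A/(1+A_t)$. Since $H_0g_0\in\mathbb Rg_0$ at $z_0$, substitution gives
$$\Pi Hg=\|g_0(z_0)\|^2\bigl[(1+\beta')\xi'-\beta''\xi\bigr]+O(\varepsilon+\|z-z_0\|), \tag{18}$$
where the bracket is evaluated at $t=p_0(z)/\varepsilon$.

If $d\ge3$, take $\beta=0$ and $\xi(t)=w_1\cos t+w_2\sin t$, where $w_1,w_2$ are orthonormal and orthogonal to $g_0(z_0)$. The bracket in (18) has norm one. So $E(p_\varepsilon)$, and with it $R(p_\varepsilon)$, misses a fixed ball around $z_0$.

If $d=2$, take $\beta=\frac12\sin t$ and $\xi=(1+\beta')\zeta w$. Here $w$ is a unit vector orthogonal to $g_0(z_0)$, and $\zeta$ is smooth and periodic with $\zeta'=1$ outside $I=[\pi/3,2\pi/3]+2\pi\mathbb Z$. The bracket in (18) equals $(1+\beta')^2\zeta'w$. Hence every point of $E(p_\varepsilon)$ in a small fixed ball around $z_0$ has $t\in I$.

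At such a point $A_{tt}\le-1/4$, so $g^THg/\|g\|^2\le-c'/\varepsilon$ for some $c'>0$. On the other hand, testing $H$ on a unit vector orthogonal to $g_0$ shows that $\lambda_1\ge-C$. Thus $Hg\ne\lambda_1g$ for small $\varepsilon$, and $R(p_\varepsilon)$ misses the ball. ∎

## References

Bégout, P., Bolte, J., Mariotti, T. and Silva, F. (2026). Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2015). Asymptotic theory for density ridges. *Ann. Statist.* **43** 1896–1928.

Damon, J. (1999). Properties of ridges and cores for two-dimensional images. *J. Math. Imaging Vision* **10** 163–174.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

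Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36** 1758–1785.

Eberly, D. (1996). *Ridges in Image and Data Analysis.* Kluwer.

Eckle, K., Bissantz, N., Dette, H., Proksch, K. and Einecke, S. (2018). Multiscale inference for a multivariate density with applications to X-ray astronomy. *Ann. Inst. Statist. Math.* **70** 647–689.

Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed. Amer. Math. Soc.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2014). Nonparametric ridge estimation. *Ann. Statist.* **42** 1511–1545.

Gromov, M. (1986). *Partial Differential Relations.* Springer.

Hoffman, D. K., Nord, R. S. and Ruedenberg, K. (1986). Gradient extremals. *Theor. Chim. Acta* **69** 265–279.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Milgrom, P. and Shannon, C. (1994). Monotone comparative statics. *Econometrica* **62** 157–180.

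Novikov, D., Colombi, S. and Doré, O. (2006). Skeleton as a probe of the cosmic web: The two-dimensional case. *Mon. Not. R. Astron. Soc.* **366** 1201–1216.

Qiao, W. (2021). Asymptotic confidence regions for density ridges. *Bernoulli* **27** 946–975.

Qiao, W. (2023). Confidence regions for filamentary structures. arXiv:2311.17831.

Qiao, W. (2026). Stable density ridges: Consistency and convergence of subspace constrained mean shift. arXiv:2608.05112.

Qiao, W. and Polonik, W. (2016). Theoretical analysis of nonparametric filament estimation. *Ann. Statist.* **44** 1269–1297.

Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: Confidence statements for qualitative features. *Ann. Statist.* **41** 1299–1328.
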